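# A SHORT PROOF OF THE SECOND-ORDER CORRECTNESS OF THE POISSON BOOTSTRAP FOR THE SAMPLE MEAN

Claude

*Autonomous unpublished manuscript*

Babu, Pathak and Rao studied a bootstrap whose weights are independent Poisson variables with mean 1, conditioned so that exactly $m=(1-e^{-1})n+O(1)$ of them are positive. We give an elementary proof that this scheme is second-order correct for the standardized mean, under Cramér's condition and a finite fourth moment. The proof shows that the resampling characteristic function is nearly affine in the number of positive weights, so that the conditioning can be removed. Under the same assumptions, the error is $O_p(n^{-1})$ if and only if the sixth moment is finite. The main theorem of Babu, Pathak and Rao asserts this rate with five moments. It is therefore false as printed, and it is proved here for every distribution for which it is true.

*AMS subject classifications.* Primary 62G09; secondary 60F05.

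*Key words and phrases.* Bootstrap, Edgeworth expansion, Poisson weights, random transpositions, second differences.

## 1. Introduction.

The bootstrap of Efron (1979) estimates a sampling distribution by drawing with replacement from the data. Singh (1981) proved that for a standardized nonlattice mean it improves on the normal approximation, and Babu and Singh (1984) extended this to smooth functions of means. A resampling method whose error is of smaller order than $n^{-1/2}$ is called second-order correct. Hall (1988) studied how the rate for Efron's method depends on the tails of the population.

Rao, Pathak and Koltchinskii (1997) proposed fixing the number of distinct observations in the resample instead of its size. Babu, Pathak and Rao (1999), cited below as BPR, introduced a Poisson version of this scheme. Their main result, Theorem 3.1, states that its error for the standardized mean is $O_p(n^{-1})$ under Cramér's condition and a finite fifth moment. Their proof follows Babu and Bai (1996). It expands the joint law of three sums, two of them lattice, sums over the resample size, and divides by a local expansion of a binomial probability. It also needs a version of Cramér's condition for the empirical distribution.

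The object of this paper is a proof that uses none of these steps. Let $\varphi_k$ be the resampling characteristic function when $k$ distinct observations are used. We show that, for $k$ in a central range, its first and second differences in $k$ are of orders $n^{-1}$ and $n^{-2}$. Without the conditioning, $k$ is binomial with mean $m+O(1)$ and variance $O(n)$. Hence the conditioning has an effect of order $n^{-1}$, and once it is removed we are left with Efron's bootstrap with a Poisson sample size. The only Edgeworth theory we quote is Esseen's smoothing inequality and the classical expansion for an i.i.d. mean.

The statement in BPR needs a correction. The leading error is proportional to the difference between the sample and population skewness, which is $O_p(n^{-1/2})$ only when the sixth moment is finite. With five moments, second-order correctness still holds and the error is $o_p(n^{-9/10})$, but it need not be $O_p(n^{-1})$. Section 3 identifies the leading error, and Section 4 derives these consequences. We do not treat the smooth function model of Section 4 of BPR.

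The devices we use have precedents. Characteristic functions of permutation statistics were bounded by van Zwet (1982), and by products of averaged squared cosines in Roos (2019). Transpositions are the basic tool of Bolthausen (1984) and of the expansions for rank statistics in Schneller (1989). Angst and Poly (2017) obtain Cramér-type bounds for generic discrete laws, an idea related to our averaging over the data. Comparing a sequence with its binomial average through second differences is the classical error estimate for Bernstein polynomials, and is akin to de-Poissonization [Jacquet and Szpankowski (1998)]. No result from these papers is used below.

## 2. Poisson resampling scheme.

Let $X=(X_1,\dots,X_n)$ be an i.i.d. sample with mean $\mu$, variance $\sigma^2$ and characteristic function $f$. Let $Y=(Y_1,\dots,Y_n)$ consist of independent Poisson variables with mean 1, independent of $X$. Put

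$$N=\sum_{j=1}^nY_j,\qquad T_n=\#\{j:Y_j>0\},\qquad p=1-e^{-1}.$$

Thus $N$ is Poisson with mean $n$, and $T_n$ is binomial with parameters $n$ and $p$. The Poisson bootstrap takes $Y_j$ copies of $X_j$, with $Y$ conditioned on $T_n=m$.

For $y\in[0,\infty)^n$ with $r=\sum y_j>0$, define

$$V(y)=r^{-1/2}\sum_{j=1}^ny_j(X_j-\bar X_n),$$

and set $V(0)=0$. The characteristic functions with and without the conditioning are

$$\varphi_k(t)=E\big(e^{itV(Y)}\mid T_n=k,\,X\big),\qquad \varphi(t)=E\big(e^{itV(Y)}\mid X\big)=\sum_{k=0}^nP(T_n=k)\varphi_k(t).$$

**2.1. Fixing the number of distinct units.** Let $Z_1,Z_2,\dots$ be independent, and independent of $X$, each with the law of $Y_1$ given $Y_1>0$. As BPR note, given $T_n=k$ the vector $Y$ is a uniformly random rearrangement of $(Z_1,\dots,Z_k,0,\dots,0)$.

For a function $g$ of the data, write $\langle g\rangle$ for its average over all $n!$ orderings of $X_1,\dots,X_n$. Rearranging the weights amounts to rearranging the data. Hence $F(y)=\langle e^{itV(y)}\rangle$ is symmetric in $y_1,\dots,y_n$, and

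$$\varphi_k(t)=E_Z\,F(Z_1,\dots,Z_k,0,\dots,0),\tag{2.1}$$

where $E_Z$ integrates over the $Z_j$ only.

**2.2. Fixing the resample size.** Given $N=r$, the vector $Y$ is multinomial, so it describes an Efron resample of size $r$. With $\psi(u)=n^{-1}\sum_j\exp(iu(X_j-\bar X_n))$, this gives

$$\varphi(t)=\sum_{r\ge0}P(N=r)\,\psi(t/\sqrt r)^r,\tag{2.2}$$

where the power is read as 1 when $r=0$.

## 3. Second-order correctness.

Cramér's condition is

$$\limsup_{|t|\to\infty}|f(t)|<1.\tag{3.1}$$

Write $\hat\mu_\ell=n^{-1}\sum_j(X_j-\bar X_n)^\ell$ and $s_n^2=\hat\mu_2$. The sample and population skewness are $\hat\gamma_n=\hat\mu_3/s_n^3$ (taken to be 0 if $s_n=0$) and $\gamma=E(X_1-\mu)^3/\sigma^3$. We compare

$$G_n(x)=P\big(V(Y)\le xs_n\mid T_n=m,\,X\big)\quad\text{and}\quad H_n(x)=P\big(\sqrt n(\bar X_n-\mu)\le x\sigma\big).$$

Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and put

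$$\Psi_a(x)=\Phi(x)+\frac{a}{6\sqrt n}(1-x^2)\phi(x).$$

**THEOREM 3.1.** *Suppose that $EX_1^4<\infty$, that (3.1) holds and that $m-np$ is bounded. Then*

$$\sup_x\Big|G_n(x)-H_n(x)-\frac{\hat\gamma_n-\gamma}{6\sqrt n}(1-x^2)\phi(x)\Big|=O_p(n^{-1}).\tag{3.2}$$

*If also $EX_1^6<\infty$, then $\sup_x|G_n(x)-H_n(x)|=O_p(n^{-1})$.*

From now on we take $\mu=0$ and $\sigma=1$, which loses no generality, and we assume that $n$ is large. Positive constants $c$ and $C$ depend only on the law of $X_1$ and on $\sup_n|m-np|$. Set $\tau=n^{1/6}$. The following proposition removes the conditioning. Its proof occupies the Appendix.

**PROPOSITION 1.** *Suppose that $EX_1=0$, $EX_1^2=1$, that (3.1) holds and that $m-np$ is bounded. Then*

$$E\int_0^\tau|\varphi_m(t)-\varphi(t)|\,\frac{dt}t+E\int_\tau^n|\varphi_m(t)|\,\frac{dt}t\le\frac Cn.$$

We also need two classical facts. The first is Esseen's inequality [Petrov (1975), Chapter V, Theorem 2]. Let $G$ be a distribution function, and let $\Psi$ be differentiable and of bounded variation, with $\Psi(-\infty)=0$ and $\Psi(\infty)=1$. If $g$ and $h$ are their Fourier–Stieltjes transforms, then for every $L>0$,

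$$\sup_x|G(x)-\Psi(x)|\le C_0\Big(\int_0^L|g(t)-h(t)|\,\frac{dt}t+\frac1L\sup_x|\Psi'(x)|\Big),\tag{3.3}$$

where $C_0$ is absolute. The second is that (3.1) and $EX_1^4<\infty$ imply

$$\sup_x|H_n(x)-\Psi_\gamma(x)|=O(n^{-1})\tag{3.4}$$

[Feller (1971), Section XVI.4, Theorem 3].

**PROOF OF THEOREM 3.1.** The event $A_n=\{s_n^2\ge\frac12,\ \hat\mu_4\le2EX_1^4\}$ has probability tending to 1. On $A_n$, the quantities $s_n$, $\hat\mu_3$ and $\hat\gamma_n$ are bounded by a constant. The Fourier–Stieltjes transform of $x\mapsto\Psi_{\hat\gamma_n}(x/s_n)$ is

$$\chi(t)=e^{-s_n^2t^2/2}\Big(1+\frac{\hat\mu_3(it)^3}{6\sqrt n}\Big).$$

We compare $\chi$ with the terms of (2.2), on $A_n$ and for $0\le t\le\tau$. If $r\ge n/2$, Taylor's formula for $\log\psi$ gives

$$\psi(t/\sqrt r)^r=e^{-s_n^2t^2/2}e^z,\qquad z=\frac{\hat\mu_3(it)^3}{6\sqrt r}+O\Big(\frac{t^4}n\Big).$$

Here $|z|\le Ct^3/\sqrt n\le C$, so $e^z=1+z+O(t^6/n)$. Also $|r^{-1/2}-n^{-1/2}|\le C|r-n|n^{-3/2}$. Therefore

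$$|\psi(t/\sqrt r)^r-\chi(t)|\le Ce^{-t^2/4}\Big(\frac{t^4+t^6}n+\frac{t^3|r-n|}{n^{3/2}}\Big).$$

If $r<n/2$, the left side is at most $Ct$, because both functions equal 1 at the origin and have derivatives bounded by $C$. Now $E|N-n|\le\sqrt n$ and $P(N<n/2)\le e^{-cn}$. Averaging over $r$ shows that, on $A_n$,

$$\int_0^\tau|\varphi(t)-\chi(t)|\,\frac{dt}t+\int_\tau^n|\chi(t)|\,\frac{dt}t\le\frac Cn,\tag{3.5}$$

where the second integral is bounded using the Gaussian factor in $\chi$.

By (3.5), Proposition 1 and Markov's inequality, $\int_0^n|\varphi_m-\chi|\,dt/t=O_p(n^{-1})$. Since $\varphi_m$ is the transform of $x\mapsto G_n(x/s_n)$, inequality (3.3) with $L=n$ gives

$$\sup_x|G_n(x)-\Psi_{\hat\gamma_n}(x)|=O_p(n^{-1}).$$

Together with (3.4), this proves (3.2).

Finally, $\bar X_n$ and $s_n^2-1$ are $O_p(n^{-1/2})$, and $\hat\mu_3=n^{-1}\sum X_j^3-3\bar X_ns_n^2-\bar X_n^3$. Hence

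$$\sqrt n(\hat\gamma_n-\gamma)=U_n+O_p(1),\qquad U_n=n^{-1/2}\sum_{j=1}^n(X_j^3-\gamma).\tag{3.6}$$

If $EX_1^6<\infty$, then $U_n$ has bounded variance, and the last assertion follows. □

**REMARK 1.** Display (3.2) of BPR normalizes the population sum by $\sqrt N$, whereas their proof uses $\sqrt n$, as we do. The choice does not matter. The literal reading replaces $H_n(x)$ by $EH_n(x\sqrt v)$, where $v=N/n$. Whether or not $N$ is conditioned on $T_n=m$, both $Ev-1$ and $E(v-1)^2$ are $O(n^{-1})$. The function $v\mapsto\Psi_\gamma(x\sqrt v)$ is bounded, and its first two derivatives are bounded on $v\ge\frac12$, uniformly in $x$ and $n$. By (3.4) and Taylor's formula, the two readings differ by $O(n^{-1})$ uniformly in $x$.

## 4. The moment condition.

Let $d_n=\sup_x|G_n(x)-H_n(x)|$.

**THEOREM 4.1.** *Suppose that $EX_1^4<\infty$, that (3.1) holds and that $m-np$ is bounded.*

(a) *$d_n=O_p(n^{-1})$ if and only if $EX_1^6<\infty$.*

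(b) *If $E|X_1|^\nu<\infty$ for some $4\le\nu<6$, then $d_n=o_p(n^{3/\nu-3/2})$. In particular $d_n=o_p(n^{-3/4})$, and $d_n=o_p(n^{-9/10})$ when $E|X_1|^5<\infty$.*

**PROOF.** The maximum of $|1-x^2|\phi(x)$ is $\phi(0)$. So (3.2) and (3.6) give

$$nd_n=\tfrac16\phi(0)|U_n|+O_p(1).\tag{4.1}$$

For (a), only necessity remains. If $d_n=O_p(n^{-1})$, then $(U_n)$ is tight. Hence there is $u>0$ with $|Ee^{iuU_n}|^2\ge\frac12$ for all $n$. Put $\xi=X_1^3-X_2^3$. The left side is the $n$th power of the nonnegative number $E\cos(u\xi/\sqrt n)$, so

$$nE\big(1-\cos(u\xi/\sqrt n)\big)\le n(1-2^{-1/n})\le\log2.$$

Fatou's lemma gives $E\xi^2<\infty$. By Fubini's theorem, $E(X_1^3-x^3)^2<\infty$ for some $x$, and thus $EX_1^6<\infty$.

For (b), we use the Marcinkiewicz–Zygmund strong law [Chow and Teicher (1997), Section 5.2]. It states that a sum of $n$ centered i.i.d. variables with a finite absolute moment of order $q\in[1,2)$ is $o(n^{1/q})$ almost surely. Taking $q=\nu/3$ gives $U_n=o(n^{3/\nu-1/2})$ almost surely, and (4.1) yields the claim. □

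**REMARK 2.** Student's distribution with six degrees of freedom has a density, so it satisfies (3.1). Its fifth absolute moment is finite and its sixth moment is infinite. By Theorem 4.1(a), it is a counterexample to Theorem 3.1 of BPR as printed. The discrepancy arises in their display (3.5), where the sample skewness supplied by their Proposition 1 is replaced by the population skewness.

## APPENDIX

We work under the assumptions of Proposition 1, with $t\ge0$. Put $D_{jk}=X_j-X_k$. There is a constant $\kappa>0$ such that, for all real $u$,

$$E|\cos(uD_{12}/2)|\le\exp\big(-\kappa\min(u^2,1)\big).\tag{A.1}$$

Indeed, by the Cauchy–Schwarz inequality the square of the left side is at most $1-\frac12(1-|f(u)|^2)$. Near the origin, $1-|f(u)|^2\sim u^2$. Outside any neighborhood of the origin, $|f|$ is bounded away from 1. This follows from continuity and (3.1), since $|f(u)|=1$ for some $u\ne0$ would make $|f|$ periodic.

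Call $y\in[0,\infty)^n$ *regular* if at least $n/5$ of its coordinates are 0 and at least $n/5$ are 1 or more. For such a $y$, write

$$V=V(y),\qquad r=\sum_jy_j\ge n/5,\qquad\theta=\exp\big(-\tfrac16\kappa n\min(t^2/r,1)\big).$$

In the two lemmas, $y$ is fixed and $E$ integrates over the data.

**LEMMA 1.** *If $y$ is regular, then for all indices $a,j,b,k$,*

$$E|\langle e^{itV}\rangle|\le\theta,\tag{A.2}$$

$$E|\langle D_{aj}e^{itV}\rangle|\le\theta\,t\,r^{-1/2}|y_a-y_j|,\tag{A.3}$$

$$E|\langle D_{aj}D_{bk}e^{itV}\rangle|\le\theta\big(t^2r^{-1}|y_a-y_j|\,|y_b-y_k|+2I\big),\tag{A.4}$$

*where $I=1$ if $\{a,j\}$ meets $\{b,k\}$, and $I=0$ otherwise.*

**PROOF.** Let $g^\circ$ be the average of a function $g$ of the data over a subgroup of the permutations. Then $\langle g\rangle=\langle g^\circ\rangle$. Since the data are i.i.d., it follows that $E|\langle g\rangle|\le E|g^\circ|$. We apply this to subgroups generated by disjoint transpositions.

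We have $e^{itV}=\prod_le^{itw_lX_l}$ with $w_l=(y_l-r/n)/\sqrt r$. The two factors belonging to a pair $(l,l')$ have product

$$e^{it(w_l+w_{l'})(X_l+X_{l'})/2}\,e^{i\beta_{ll'}},\qquad\beta_{ll'}=\frac{t(y_l-y_{l'})D_{ll'}}{2\sqrt r}.$$

Exchanging $X_l$ and $X_{l'}$ fixes the first factor and reverses the signs of $D_{ll'}$ and $\beta_{ll'}$. Averaging over this exchange therefore turns $e^{i\beta_{ll'}}$ into $\cos\beta_{ll'}$, and $D_{ll'}e^{i\beta_{ll'}}$ into $iD_{ll'}\sin\beta_{ll'}$.

Choose at least $n/6$ disjoint pairs $(l,l')$ that avoid $a,j,b,k$ and have $y_l\ge1$, $y_{l'}=0$. Average over their exchanges. The resulting factors $|\cos\beta_{ll'}|$ are independent of each other and of $X_a,X_j,X_b,X_k$. By (A.1), their product has expectation at most $\theta$. This proves (A.2). It also proves (A.4) when $I=1$, because $E|D_{aj}D_{bk}|\le2$.

In the remaining cases we may assume that $a\neq j$ and, for (A.4), that $b\ne k$, since otherwise the left side vanishes. For (A.3), average also over the exchange of $a$ and $j$. This contributes an independent factor with expectation

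$$E|D_{aj}\sin\beta_{aj}|\le\frac{t|y_a-y_j|}{2\sqrt r}ED_{aj}^2=t\,r^{-1/2}|y_a-y_j|.$$

For (A.4) with $I=0$, do the same for both $(a,j)$ and $(b,k)$. □

For a random function $g$ of $t$, let

$$\|g\|=E\int_0^\tau|g(t)|\,\frac{dt}t.$$

Write $\partial_a=\partial/\partial y_a$, and recall that $F(y)=\langle e^{itV(y)}\rangle$.

**LEMMA 2.** *Let $y$ be regular, let $a\ne b$, and put $B=1+y_a+y_b+n^{-1}\sum_jy_j^2$. Then*

$$\|\partial_aF(y)\|\le CB^2n^{-1},\qquad\|\partial_a\partial_bF(y)\|\le CB^4n^{-2}.$$

**PROOF.** The numbers $\nu_j=1/(2n)+y_j/(2r)$ sum to 1. Differentiating $V=\sqrt r\,(r^{-1}\sum y_jX_j-\bar X_n)$ gives

$$\partial_aV=r^{-1/2}\sum_j\nu_jD_{aj},\qquad\partial_a\partial_bV=-\tfrac12r^{-3/2}\sum_j\Big(\nu_jD_{aj}+\frac{y_j}rD_{bj}\Big).$$

Note that $y_j/r\le2\nu_j$, that $\nu_j\le3(1+y_j)/n$ and that $r/n\le B$. Hence

$$\sum_j\nu_j\big(|y_a-y_j|+|y_b-y_j|\big)\le CB.$$

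The indicator $I$ in (A.4) equals 1 only if $j=b$, $k=a$ or $j=k$. So

$$\sum_{j,k}\nu_j\nu_kI\le\nu_a+\nu_b+\sum_j\nu_j^2\le CB/n.$$

Summing (A.3) and (A.4) with these weights, and using $r\ge n/5$, we obtain

$$E|\langle\partial_aV\,e^{itV}\rangle|\le\frac{CBt\theta}n,\qquad E|\langle\partial_a\partial_bV\,e^{itV}\rangle|\le\frac{CBt\theta}{n^2},$$

$$E|\langle\partial_aV\,\partial_bV\,e^{itV}\rangle|\le\frac{CB^2(1+t^2)\theta}{n^2}.$$

By the chain rule,

$$\partial_aF=it\langle\partial_aV\,e^{itV}\rangle,\qquad\partial_a\partial_bF=\big\langle(it\,\partial_a\partial_bV-t^2\,\partial_aV\,\partial_bV)\,e^{itV}\big\rangle.$$

Thus $E|\partial_aF|\le CBt^2\theta/n$ and $E|\partial_a\partial_bF|\le CB^2(t^2+t^4)\theta/n^2$. For $t\le\tau$ we have $t^2\le r$, so $\theta\le e^{-ct^2/B}$. Integration against $dt/t$ gives both bounds. □

**PROOF OF PROPOSITION 1.** Write $\Delta\varphi_k=\varphi_{k+1}-\varphi_k$, and let $n/2\le k\le3n/4$. This range contains $m$, since $p=0.632\ldots$. Put

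$$h(u,v)=F(Z_1,\dots,Z_k,u,v,0,\dots,0).$$

By (2.1) and the symmetry of $F$,

$$\varphi_k=E_Zh(0,0),\qquad\varphi_{k+1}=E_Zh(Z_{k+1},0)=E_Zh(0,Z_{k+2}),\qquad\varphi_{k+2}=E_Zh(Z_{k+1},Z_{k+2}).$$

Consequently,

$$\Delta\varphi_k=E_Z\int_0^{Z_{k+1}}\partial_uh(u,0)\,du,\qquad\Delta^2\varphi_k=E_Z\int_0^{Z_{k+1}}\!\!\int_0^{Z_{k+2}}\partial_u\partial_vh(u,v)\,dv\,du.$$

All the weight vectors in these integrals are regular. For each of them, with $a=k+1$ and $b=k+2$, we have $B\le1+Z_{k+1}+Z_{k+2}+n^{-1}\sum_{j\le n}Z_j^2$. By Minkowski's inequality, every moment of this bound is bounded uniformly in $n$ and $k$. Lemma 2 and Fubini's theorem give

$$\|\Delta\varphi_k\|\le Cn^{-1},\qquad\|\Delta^2\varphi_k\|\le Cn^{-2}.\tag{A.5}$$

Let $R_k=\varphi_k-\varphi_m-(k-m)\Delta\varphi_m$. Summing the second bound in (A.5) twice shows that

$$\|R_k\|\le C(k-m)^2n^{-2}\qquad\text{for }n/2\le k\le3n/4.$$

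For other $k$ a crude bound suffices. For every $y\ne0$ we have $EV(y)^2=r^{-1}\sum(y_j-r/n)^2\le r$. Hence $E|\varphi_k(t)-1|\le Ct\sqrt n$ for all $k$, and so $\|R_k\|\le Cn$. The binomial variable $T_n$ lies outside $[n/2,3n/4]$ with probability at most $e^{-cn}$. Since

$$\varphi-\varphi_m=(np-m)\Delta\varphi_m+\sum_{k=0}^nP(T_n=k)R_k,$$

we conclude that

$$\|\varphi-\varphi_m\|\le\frac{C|np-m|}n+\frac{C\,E(T_n-m)^2}{n^2}+Cne^{-cn}\le\frac Cn.$$

It remains to treat $\tau\le t\le n$. Apply (A.2) to $y=(Z_1,\dots,Z_m,0,\dots,0)$, and use

$$\theta\le e^{-cn}+e^{-cnt^2/r}\le e^{-cn}+C(r/n)^3t^{-6}.$$

Here $r=Z_1+\dots+Z_m$, so $E(r/n)^3\le C$. Therefore

$$E\int_\tau^n|\varphi_m(t)|\,\frac{dt}t\le e^{-cn}\log n+C\tau^{-6}\le\frac Cn.\qquad\square$$
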